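\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[numbers,sort&compress]{natbib}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\PP}{\mathcal P}
\newcommand{\V}{\mathcal V}
\newcommand{\op}{\odot}
\newcommand{\eps}{\varepsilon}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\sgn}{\operatorname{sgn}}

\begin{document}

\title{Divergences That Admit Order-Invariant Balancing\\ in Density Fusion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Divergence balancing fuses two weighted densities into a density at which their weighted $f$-divergences agree. The existing protocol places this density on the mixture segment and adds the square roots of the weights, and its output generally depends on the aggregation tree. We ask which divergences can be balanced by some order-invariant rule when the fused density and the propagated weight may both be chosen freely. On a finite space with at least three states, a continuous, commutative, and associative balanced rule exists for exactly two divergences up to scale: Pearson's $\chi^2$ divergence and the squared Hellinger distance. The obstruction for other divergences already holds on arbitrarily small open sets of densities. The Pearson rule must be the linear pool. For the Hellinger distance, we construct a closed-form rule on every measure space; its weight update necessarily depends on the densities. On two states, Neyman's $\chi^2$ divergence is the only additional solution. On atomless spaces, the reverse Kullback--Leibler divergence also admits an order-invariant rule. Finally, for every smooth generator, a change of path keeps the balance exact and reduces the local tree dependence from second to third order.
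\end{abstract}

\section{Introduction}\label{sec:intro}
A network that combines posterior or predictive densities two at a time has to choose an aggregation tree. That choice usually reflects communication constraints and carries no statistical information, so the final density should not depend on it. Divergence balancing is a natural requirement for a single merge. Given densities $r,s$ with masses $a,b>0$, it asks for a fused density $q$ with
\begin{equation}\label{eq:balance}
a^2D_f(r\|q)=b^2D_f(s\|q).
\end{equation}
Here the mass of an input is the square root of its supplied weight.

The protocol of \cite{tdbs,thapa} solves \eqref{eq:balance} on the mixture segment from $r$ to $s$ and gives the output the mass $a+b$. For inputs within $\eps$ of a common density, Thapa \cite{thapa} shows that two trees can disagree at order $\eps^2$ whenever $f'''(1)\ne0$, and that no scalar recalibration of the weights prevents this. The correction proposed there acts on Taylor coefficients and is not a rule that solves \eqref{eq:balance}.

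The segment and the additive mass are design choices. Equation \eqref{eq:balance} is one scalar condition on $q$, and it says nothing about the output mass. This leads to the question of the present paper: \emph{for which divergences is the balance equation itself compatible with order invariance?}

On three or more states, and finitely many, there are two such divergences. One is Pearson's $\chi^2$ divergence, which the linear pool balances. The other is the squared Hellinger distance, although its generator has $f'''(1)\ne0$. Given any reference density $p$, inputs $p_i$ with masses $G_i$ can be fused by
\begin{equation}\label{eq:hellinger}
Z=\sum_iG_i\frac{\sqrt{p_i}+\sqrt p}{\|\sqrt{p_i}+\sqrt p\|_2},
\qquad
G=\|Z\|_2,
\qquad
\sqrt q=\frac{2\langle Z,\sqrt p\rangle}{\|Z\|_2^2}\,Z-\sqrt p .
\end{equation}
Pairwise application of this formula returns the same mass $G$ and density $q$ on every tree, and every merge satisfies \eqref{eq:balance} exactly. No such rule exists for the Kullback--Leibler or Jensen--Shannon divergence, whatever path and mass update are used.

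\paragraph{\textbf{Contributions.}} We classify the $f$-divergences that admit an order-invariant balanced rule on each finite state space. The rule is assumed only to be continuous; we impose no smoothness, betweenness, homogeneity, or cancellation law. We first show that every such rule is vector addition in hidden coordinates, in which the divergence is a quadratic form. We then determine all generators with this property and construct a rule for each. We also show that the list changes on atomless spaces, and we give an exactly balanced protocol with $O(\eps^3)$ tree dependence for every generator that is $C^4$ near $1$.

\paragraph{\textbf{Organization.}} Section~\ref{sec:related} reviews earlier work. Section~\ref{sec:rules} defines balanced rules and states the classification, and Section~\ref{sec:pools} constructs the rules. Sections~\ref{sec:cone} and~\ref{sec:classification} prove that no other divergence occurs. Section~\ref{sec:other} treats two-state and atomless spaces, Section~\ref{sec:corrected} gives the third-order protocol, and Section~\ref{sec:conclusion} lists open questions. Appendix~\ref{app:aux} proves three classical lemmas in the local form that we need.

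\section{Related Work}\label{sec:related}
Thapa, Darijani, Beyerer, and Staab \cite{tdbs} prove that the linear pool is the only continuous, commutative, and associative rule that is segment-valued, adds weights, and chooses its coefficient from the weights alone. They deduce that these requirements are incompatible with $f$-divergence balancing \cite[Theorem~2 and Corollary~2]{tdbs}, and they introduce the propagation of square-root weights. Thapa computes the remaining second-order defect and proves the limitation of scalar calibration \cite[Theorem~8 and Proposition~15]{thapa}. These are the closest results. We remove their restrictions on the path, the coefficient, and the propagated weight.

Linear, logarithmic, and power pools are standard ways to combine distributions \cite{stone,genest,amari}. They minimize weighted sums of power divergences \cite{amari}. Balancing instead equalizes two weighted divergences, and it selects a different list. We have not found the rule \eqref{eq:hellinger} in the pooling literature.

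Equation \eqref{eq:balance} is a law of the lever with arm $\sqrt{D_f}$. In spherical and hyperbolic geometry, an associative center of mass with nonadditive mass is obtained by adding vectors in an ambient space, and it has an axiomatic characterization \cite{galperin,cho}. The rule \eqref{eq:hellinger} is Galperin's spherical center of mass applied to the midpoints between $\sqrt p$ and the $\sqrt{p_i}$. Its last step is a quadratic map between spheres, of the kind studied by Timorin \cite{timorin}. In our problem the lever arm is unknown and no isometry group is assumed.

The proofs use classical ideas of Pexider and Levi-Civita \cite{aczel,anselone} and the embedding of cancellative cones in vector spaces \cite{radstrom}. The last step bounds the degree of a determinant, in the spirit of the obstructions to linear matrix inequality representations in \cite{helton}. The atomless example rests on the entropy formula for drifts \cite{follmer}; averaged drifts have been used to fuse diffusion models \cite{liu}. For the Kullback--Leibler divergence, the exponent $2/3$ in Section~\ref{sec:corrected} is that of the Anscombe residual \cite{mccullagh}.

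\section{Balanced Rules}\label{sec:rules}
This section fixes the class of rules and states the main result.

Throughout, a generator is a convex function $f:(0,\infty)\to\R$ that is $C^2$ near $1$, with $f(1)=f'(1)=0$ and $f''(1)>0$. Its divergence $D_f(r\|q)=\int qf(r/q)\,d\mu$ is positive for $r\ne q$. For a class $U$ of densities, the set of states is $S=(0,\infty)\times U$. A state $X=(a,r)$ has mass $G(X)=a$ and density $\pi(X)=r$.

\begin{definition}
A \emph{fusion rule} on $U$ is a continuous map $\op:S\times S\to S$. It is \emph{$f$-balanced} if the density $q$ of $(a,r)\op(b,s)$ always satisfies \eqref{eq:balance}. It is \emph{order-invariant} if it is commutative and associative. It has \emph{additive masses} if $G(X\op Y)=G(X)+G(Y)$ for all $X,Y$.
\end{definition}

This is the notion of order invariance used in \cite{tdbs}. The linear pool is the rule
\[
(a,r)\op(b,s)=\Bigl(a+b,\ \frac{ar+bs}{a+b}\Bigr).
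\]
Let $\PP_d$ be the open simplex of strictly positive densities on $d$ points. A \emph{domain} is a nonempty, connected, relatively open set $U\subseteq\PP_d$. The divergence on $U$ involves only the values of $f$ on
\[
I_U=\{r_i/q_i\mid r,q\in U,\ 1\le i\le d\}.
\]
This is an open interval containing $1$, and it equals $(0,\infty)$ when $U=\PP_d$.

\begin{theorem}\label{thm:main}
Let $d\ge3$. If a domain $U\subseteq\PP_d$ carries an order-invariant $f$-balanced rule, then one of the following holds for some $c>0$:
\begin{enumerate}
\item $f(u)=c(u-1)^2$ on $I_U$, and the rule is the linear pool.
\item $f(u)=c(\sqrt u-1)^2$ on $I_U$, and the rule does not have additive masses.
\end{enumerate}
Conversely, both generators admit an order-invariant balanced rule on all of $\PP_d$.
\end{theorem}

For the next corollary, $U\subseteq\PP_d$ is a domain with $d\ge3$, and $f$ is not a multiple of either generator near $1$.

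\begin{corollary}\label{cor:four}
For every commutative $f$-balanced rule on $U$, there is a list of at most four states on which two ordered aggregation trees return different densities.
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:main}, there are states for which $A=(X\op Y)\op Z$ and $A'=X\op(Y\op Z)$ differ. If their densities differ, we are done. Otherwise their masses differ, and we choose $W$ with $\pi(W)\ne\pi(A)$. One density cannot satisfy \eqref{eq:balance} for both pairs $(A,W)$ and $(A',W)$. Hence $\pi(A\op W)\ne\pi(A'\op W)$.
\end{proof}

\section{Exact Pools}\label{sec:pools}
We begin with the existence part of Theorem~\ref{thm:main}, which follows from one criterion.

For the next lemma, let $\psi$ map a class $U$ of densities into a real vector space $E$. Assume that $\Psi(a,r)=a\psi(r)$ is injective and that its image is closed under addition.

\begin{lemma}\label{lem:criterion}
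Suppose that for every $q\in U$ there is a nonnegative quadratic form $Q_q$ on $E$ with
\begin{equation}\label{eq:quad}
D_f(r\|q)=Q_q(\psi(r))\qquad(r\in U).
\end{equation}
Then $X\op Y=\Psi^{-1}(\Psi(X)+\Psi(Y))$ is commutative and associative, and it satisfies \eqref{eq:balance}.
\end{lemma}

\begin{proof}
Only balance needs proof. Since $Q_q\ge0$ and $Q_q(\psi(q))=0$, the Cauchy--Schwarz inequality places $\psi(q)$ in the kernel of $Q_q$. If $a\psi(r)+b\psi(s)$ is a multiple of $\psi(q)$, it follows that $Q_q(a\psi(r))=Q_q(-b\psi(s))$. This is \eqref{eq:balance}.
\end{proof}

For $f(u)=(u-1)^2$ on $\PP_d$, take $\psi(r)=r$ and $Q_q(X)=\sum_iX_i^2/q_i-(\sum_iX_i)^2$. The resulting rule is the linear pool.

For the next theorem, $(\Omega,\mathcal F,\mu)$ is any measure space and $p$ is any probability density on it. The generator is $f(u)=(\sqrt u-1)^2$, so that $D_f(r\|q)=\|\sqrt r-\sqrt q\|_2^2$.

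\begin{theorem}\label{thm:hellinger}
Formula \eqref{eq:hellinger} with two inputs defines an order-invariant $f$-balanced rule on the class of all probability densities, with the Hellinger topology. The rule preserves strict positivity. On $n$ inputs, every tree returns the state \eqref{eq:hellinger}.
\end{theorem}

\begin{proof}
Work in $E=L^2(\mu)$, and let $e=\sqrt p$ and $\psi(r)=(\sqrt r+e)/\|\sqrt r+e\|$. For $X\ne0$, the reflection of $e$ in the line through $X$ is the unit vector
\[
\sigma(X)=\frac{2\langle X,e\rangle}{\|X\|^2}X-e .
\]
Let $K=\{X\mid\langle X,e\rangle>0,\ \sigma(X)\ge0\}$. Direct substitution gives $\sigma(a\psi(r))=\sqrt r$. Conversely, $\sigma(X)+e$ is a positive multiple of $X$ for $X\in K$. Thus $\Psi$ is a homeomorphism onto $K$, with inverse $X\mapsto(\|X\|,\sigma(X)^2)$.

When $\langle X,e\rangle>0$, the function $\sigma(X)$ is a positive multiple of
\[
T(X)=2X-\frac{\|X\|^2}{\langle X,e\rangle}\,e .
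\]
For $s,t>0$, we have $\|X+Y\|^2/(s+t)\le\|X\|^2/s+\|Y\|^2/t$. Since $e\ge0$, this gives $T(X+Y)\ge T(X)+T(Y)$ pointwise. Hence $K$ is closed under addition, and strict positivity is preserved.

Finally, for every density $q$ and every $X\ne0$,
\[
\|X\|^2\|\sigma(X)-\sqrt q\|^2
=2(1+\langle e,\sqrt q\rangle)\|X\|^2-4\langle X,e\rangle\langle X,\sqrt q\rangle .
\]
The right side is a quadratic form $Q_q(X)$. The left side shows that it is nonnegative and satisfies \eqref{eq:quad}, so Lemma~\ref{lem:criterion} applies.
\end{proof}

Geometrically, the rule averages the square-root densities after stereographic projection from $-\sqrt p$. Since $\langle\psi(r),e\rangle\ge1/\sqrt2$, the fused mass lies between $\sum_iG_i/\sqrt2$ and $\sum_iG_i$. The upper value is attained exactly when all input densities agree. Disagreement therefore reduces the mass, which the scalar calibrations of \cite{thapa} cannot express.

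\section{Cone Representation}\label{sec:cone}
We next show that on a finite space every order-invariant balanced rule comes from Lemma~\ref{lem:criterion}.

In this section, $d\ge2$, $U\subseteq\PP_d$ is a domain, and $\op$ is an order-invariant $f$-balanced rule on $U$. We write $X+Y$ for $X\op Y$.

\begin{lemma}\label{lem:cancel}
There is $\gamma>0$ such that the scaling $t(a,r)=(t^\gamma a,r)$ satisfies
\[
t(X+Y)=tX+tY\quad\text{and}\quad(s+t)X=sX+tX\qquad(s,t>0).
\]
Moreover, $X+Y\ne Y$ for all states, and $X+Z=Y+Z$ implies $X=Y$.
\end{lemma}

\begin{proof}
If $r=s$ and $a\ne b$, then \eqref{eq:balance} forces $q=r$, and continuity extends this to $a=b$. Conversely, $q=s$ in \eqref{eq:balance} forces $r=s$. Hence
\begin{equation}\label{eq:unanimity}
\pi(X+Y)=\pi(Y)\iff\pi(X)=\pi(Y).
\end{equation}
Suppose that $X+Y=Y$. Then $X+(Y+Z)=Y+Z$ for every $Z$. By \eqref{eq:unanimity}, $\pi(Y+Z)=\pi(X)=\pi(Y)$, and so $\pi(Z)=\pi(Y)$ for every $Z$. This is impossible, and therefore $X+Y\ne Y$.

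\emph{Scaling.} The $n$-fold sum $nX$ has density $\pi(X)$, and $nX+nY=n(X+Y)$. If $\pi(X)\ne\pi(Y)$, both divergences in \eqref{eq:balance} are positive. Comparing the balance equations for $(X,Y)$ and $(nX,nY)$ then gives $G(nX)/G(X)=G(nY)/G(Y)$. Any two states can be compared with a third, so this ratio is a constant $\kappa(n)$. In particular, $X\mapsto nX$ is a bijection of $S$. Positive rational multiples are therefore defined and obey both distributive laws, and $t(a,r)=(\kappa(t)a,r)$ with $\kappa$ multiplicative.

For fixed $r$, the continuous function $G((a,r)+(b,r))-b$ of $(a,b)$ never vanishes, so it has constant sign. Thus $\kappa$ is strictly monotone on the positive rationals, and $\kappa(t)=t^\gamma$ for some $\gamma\ne0$. The distributive laws extend to real $s,t>0$ by continuity.

\emph{Small masses.} We claim that
\begin{equation}\label{eq:small}
\pi((a,r)+(c,z))\longrightarrow r\qquad\text{as }c\downarrow0.
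\end{equation}
Let $B\subset U$ be a closed ball centered at $r$, and let $\Gamma\subset U$ be a path from $r$ to $z$. For small $c$, compactness gives $c^2D_f(z'\|q)<a^2D_f(r\|q)$ for all $z'\in\Gamma$ and $q\in\partial B$. The path $z'\mapsto\pi((a,r)+(c,z'))$ starts at $r$ and, by \eqref{eq:balance}, never meets $\partial B$. It therefore ends in $B$, which proves \eqref{eq:small}.

If $\gamma<0$, letting $t\to\infty$ in $X+(t+1)Y=(X+Y)+tY$ would give $\pi(X)=\pi(X+Y)$ for all $X,Y$. This contradicts \eqref{eq:unanimity}, so $\gamma>0$.

\emph{Cancellation.} Suppose that $X+Z=Y+Z$. Replacing one copy of $X$ at a time gives $nX+Z=nY+Z$, and hence $X+n^{-1}Z=Y+n^{-1}Z$. By \eqref{eq:small}, $\pi(X)=\pi(Y)$. If $X\ne Y$, we may assume that $Y=(1+t)X$ with $t>0$. Then $tX+(X+Z)=X+Z$, which was excluded above.
\end{proof}

\begin{lemma}\label{lem:embed}
There is a homeomorphism $\Psi$ from $S$ onto an open convex cone $K\subset\R^d\setminus\{0\}$ that preserves sums and positive multiples.
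\end{lemma}

\begin{proof}
By Lemma~\ref{lem:cancel}, $S$ embeds in its group $E$ of formal differences. The scaling makes $E$ a real vector space, in which $S$ is a spanning convex cone that omits $0$. If $X_1,\ldots,X_k\in S$ are linearly independent, then $\iota(t)=\sum_jt_jX_j$ is a continuous injection of $(0,\infty)^k$ into the $d$-dimensional manifold $S$. Invariance of domain gives $k\le d$.

Take $X_1,\ldots,X_k$ to be a basis of $E$. Let $\Psi:S\to\R^k$ be the coordinate map, and let $Z=\sum_jX_j$. Whenever $X+nZ$ lies in the image of $\iota$,
\begin{equation}\label{eq:coordinates}
\Psi(X)=\iota^{-1}(X+nZ)-(n,\ldots,n).
\end{equation}
The closed sets $S_n=\{X\mid X+nZ\in\iota([1,2n]^k)\}$ cover $S$, so one of them has interior by Baire's theorem. By \eqref{eq:coordinates} and compactness of the cube, $\Psi$ is a continuous injection on that set. Hence $k=d$, and $\iota$ is an open embedding. Formula \eqref{eq:coordinates} now shows that $\Psi$ is continuous near every point. A last application of invariance of domain shows that $\Psi$ is an open embedding.
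\end{proof}

From now on we identify $S$ with $K$. Then $G$ is homogeneous of degree $\gamma$, and the fibers of $\pi:K\to U$ are the rays of $K$. Let $\psi(r)=\Psi(1,r)$.

\begin{theorem}\label{thm:cone}
We have $\gamma=1$, so that $\Psi(a,r)=a\psi(r)$. Moreover, \eqref{eq:quad} holds with nonnegative quadratic forms $Q_q$ on $\R^d$, and the kernel of $Q_q$ is $\R\psi(q)$.
\end{theorem}

\begin{proof}
For $q\in U$, define $F_q(X)=G(X)^2D_f(\pi(X)\|q)$ on $K$, and let $Z=\psi(q)$. Let $X\in K$ and $s>0$. Since $K$ is an open cone, $Y=tZ-X$ lies in $K$ for large $t$. Both $X+Y$ and $(X+sZ)+Y$ have density $q$, so balance gives
\[
F_q(X)=F_q(Y)=F_q(X+sZ).
\]
Therefore $Q_q(V)=F_q(V+tZ)$, with $t$ large, is a well-defined extension of $F_q$ to $\R^d$. It is invariant under translation by $\R Z$, jointly continuous in $(q,V)$, and positively homogeneous of degree $2\gamma$. It is nonnegative and vanishes exactly on $\R Z$.

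Choose a linear form $\ell$ that is positive on $K$, and let $K_1=K\cap\{\ell=1\}$. The map $\pi:K_1\to U$ is a homeomorphism. For $X,X'\in K_1$,
\[
G(X)^2D_f(\pi(X)\|\pi(X'))=Q_{\pi(X')}(X-X').
\]
On compact subsets of $K_1$, the left side is comparable to $|\pi(X)-\pi(X')|^2$. The right side is comparable to $|X-X'|^{2\gamma}$, because every $Q_q$ is positive on $\ker\ell\setminus\{0\}$. If $\gamma\ne1$, either $\pi|_{K_1}$ or its inverse would have zero derivative everywhere. Hence $\gamma=1$, and $\pi$ is locally Lipschitz on $K$.

By Rademacher's theorem, $\pi$ is differentiable on a dense subset of $K$. At any point $X$ of differentiability, with $q=\pi(X)$,
\begin{equation}\label{eq:hessian}
Q_q(V)=\lim_{t\downarrow0}t^{-2}F_q(X+tV)
=\frac{f''(1)}2\,G(X)^2\sum_{i=1}^d\frac{(d\pi_i(X)V)^2}{q_i}.
\end{equation}
Thus $Q_q$ is a quadratic form for a dense set of $q$, and by continuity for all $q$.
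\end{proof}

In particular, masses always add when the two densities agree. The square-root transformation of the weights in \cite{tdbs,thapa} is thus forced by balance and order invariance. It also follows that a mass update which does not depend on the densities must be additive.

\section{Divergence Classification}\label{sec:classification}
We now solve \eqref{eq:quad} for $f$. The argument reduces $f$ first to an exponential polynomial in $\log u$, then to a single power generator, and finally to two exponents.

We keep the setting of Section~\ref{sec:cone} and assume $d\ge3$. Let $I_i=\{r_i\mid r\in U\}$. The following three lemmas are classical, and Appendix~\ref{app:aux} contains their proofs. Rational functions have complex coefficients.

\begin{lemma}\label{lem:pexider}
If continuous functions $g_i:I_i\to\C$ satisfy $\sum_ig_i(r_i)=0$ on $U$, then every $g_i$ is affine.
\end{lemma}

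\begin{lemma}\label{lem:levi}
Let $\phi:\R\to\C$ be continuous, and let $J$ be an open interval. If the translates $\phi(\cdot-t)$, $t\in J$, span a finite-dimensional space $W$ of functions on $J$, then $W$ consists of smooth functions and is closed under differentiation. In particular, its members are exponential polynomials.
\end{lemma}

\begin{lemma}\label{lem:rational}
Let $y_1,\ldots,y_d$ be positive analytic functions on $K$ with sum $1$. If all their logarithmic partial derivatives are rational, then every $y_i$ is rational.
\end{lemma}

Let $\V$ be the complex span of the functions $r\mapsto D_f(r\|q)$, $q\in U$. We regard functions of $r$ as functions on $K$ through $r=\pi(X)$. By Theorem~\ref{thm:cone},
\begin{equation}\label{eq:forms}
G^2v\text{ is a quadratic form for every }v\in\V.
\end{equation}
Thus $\V$ is finite-dimensional, and quotients of its members are rational on $K$.

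\begin{lemma}\label{lem:exp}
There are a finite nonempty set $\Lambda\subset\C$ and nonzero polynomials $P_\lambda$ such that
\[
u^2f''(u)=\sum_{\lambda\in\Lambda}u^\lambda P_\lambda(\log u)\qquad(u\in I_U).
\]
The space $\V$ contains $r_i^\lambda(\log r_i)^k$ for all $i$, all $\lambda\in\Lambda$, and $0\le k\le\deg P_\lambda$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:pexider}, a linear relation among the functions $D_f(\cdot\|q)$ gives the same relation, modulo affine functions, among the functions $x\mapsto q_if(x/q_i)$ on $I_i$. Hence the functions $x\mapsto f(x/y)$, $y\in I_i$, span a finite-dimensional space on $I_i$. Apply Lemma~\ref{lem:levi} with $\phi(s)=f(e^s)$ and $J=\log I_i$. It shows that $\phi$ is an exponential polynomial on each interval $J-t$, $t\in J$. These intervals all contain $0$, for every $i$, so one exponential polynomial represents $\phi$ on $\log I_U$. This gives the stated form of $g(u)=u^2f''(u)$, which is nonzero because $f''(1)>0$.

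Choose distinct indices $i,j,l$. Derivatives with respect to $q$ along the simplex remain in the finite-dimensional space $\V$, and
\[
(\partial_{q_i}-\partial_{q_j})(\partial_{q_i}-\partial_{q_l})D_f(r\|q)=q_i^{-1}g(r_i/q_i).
\]
Thus $\V$ contains the span of the functions $g(r_i/y)$, $y\in I_i$. This span is closed under differentiation in $s=\log r_i$. Applying suitable polynomials in $d/ds$ to one of these functions isolates each $s^ke^{\lambda s}$ with $k\le\deg P_\lambda$.
\end{proof}

Let $f_\lambda$ solve $u^2f_\lambda''(u)=u^\lambda$ with $f_\lambda(1)=f_\lambda'(1)=0$. Then
\begin{equation}\label{eq:power}
D_{f_\lambda}(r\|q)=\frac{\sum_ir_i^\lambda q_i^{1-\lambda}-1}{\lambda(\lambda-1)}\qquad(\lambda\ne0,1),
\end{equation}
while $D_{f_1}(r\|q)=\sum_ir_i\log(r_i/q_i)$ and $D_{f_0}(r\|q)=\sum_iq_i\log(q_i/r_i)$.

We use two facts about a positive nonconstant rational function $y$ on $K$. First, $\log y$ is not rational. Indeed, on a line where $y$ is nonconstant, $y'/y$ has a nonzero residue, whereas the derivative of a rational function has none. Second, write $\nu_h$ for the order along an irreducible complex polynomial $h$. If $y^\lambda$ is rational, then
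\begin{equation}\label{eq:order}
\nu_h(y^\lambda)=\lambda\,\nu_h(y),
\end{equation}
as one sees by comparing residues in $d\log y^\lambda=\lambda\,d\log y$.

\begin{lemma}\label{lem:nolog}
Every $r_i$ is rational on $K$. Moreover, $f=\sum_{\lambda\in\Lambda}c_\lambda f_\lambda$ on $I_U$ with nonzero constants $c_\lambda$, and $\Lambda\subset\mathbb Q\setminus\{0,1\}$.
\end{lemma}

\begin{proof}
We first check that either $\log r_i$ or a nonzero power of $r_i$ is a quotient of members of $\V$ with nowhere vanishing denominator. If some $P_\lambda$ is nonconstant, this holds for $\log r_i$. If $\Lambda$ contains distinct $\lambda,\lambda'$, it holds for $r_i^{\lambda-\lambda'}$. Otherwise $f$ is a multiple of one $f_\lambda$. In that case $1\in\V$: this follows from Lemma~\ref{lem:exp} when $\lambda\in\{0,1\}$, and from that lemma and \eqref{eq:power} otherwise. For $\lambda\ne0$, we use $r_i^\lambda/1$. For $\lambda=0$, we have $\sum_iq_i\log r_i\in\V$ for all $q\in U$, and so $\log r_i\in\V$ because $U$ spans $\R^d$.

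In every case, $r_i$ is analytic and has rational logarithmic derivatives. By Lemma~\ref{lem:rational}, it is rational. Consequently $\log r_i$ is not rational, and every $P_\lambda$ is a constant $c_\lambda$.

Suppose that $\Lambda$ contains $0$ or $1$, and set $c_\lambda=0$ for $\lambda\notin\Lambda$. Then $1\in\V$, so all members of $\V$ are rational. Removing the power terms and the affine terms from $D_f(\cdot\|q)$ shows that
\[
L_q=\sum_i(c_1r_i-c_0q_i)\log r_i
\]
is rational for each $q\in U$. By \eqref{eq:hessian}, $d\pi$ has rank $d-1$. Cramer's rule therefore gives a rational vector field on $K$ that $d\pi$ maps to $(1,-1,0,\ldots,0)$. Differentiating $L_q$ along this field shows that $c_1\log(r_1/r_2)$ is rational, so $c_1=0$. Varying $q$ then shows that $c_0\log r_1$ is rational, so $c_0=0$. This is a contradiction.

Finally, $(r_1/r_2)^\lambda$ is rational for $\lambda\in\Lambda$, and \eqref{eq:order} gives $\lambda\in\mathbb Q$.
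\end{proof}

The next two proofs use the following observation. If $\alpha\ne0$ and $\ell_0,\ldots,\ell_d$ are complex linear forms on $\R^d$, then
\begin{equation}\label{eq:linear}
r_i^\alpha=\ell_i/\ell_0\text{ for all }i\quad\Longrightarrow\quad\alpha=1 .
\end{equation}
Indeed, the $d+1$ forms are linearly dependent. This gives a nontrivial relation $a_0+\sum_ia_ir_i^\alpha=0$ on $U$, and Lemma~\ref{lem:pexider} forces $\alpha=1$.

\begin{lemma}\label{lem:single}
The set $\Lambda$ has exactly one element.
\end{lemma}

\begin{proof}
By \eqref{eq:forms}, $R_{i,\lambda}=G^2r_i^\lambda$ is a quadratic form for every $\lambda\in\Lambda$.

Suppose first that $\lambda,\lambda'\in\Lambda$ have the same sign and $|\lambda'|<|\lambda|$. After division by their greatest common divisor, the forms $R_{1,\lambda},\ldots,R_{d,\lambda}$ have degree
\[
\delta(\lambda)=\sum_h(\deg h)\max_i\nu_h(R_{1,\lambda}/R_{i,\lambda})
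=\sum_h(\deg h)\max_i\{\lambda\,\nu_h(r_1/r_i)\}.
\]
This degree is $1$ or $2$, and $\delta(\lambda)/\delta(\lambda')=\lambda/\lambda'$. Hence $\lambda=2\lambda'$ and $R_{i,\lambda'}=\ell_0\ell_i$ for linear forms $\ell_0,\ldots,\ell_d$. Now $R_{i,\lambda}/R_{j,\lambda}=\ell_i^2/\ell_j^2$, and $\ell_1,\ell_2$ are not proportional. Thus $R_{i,\lambda}=c\ell_i^2$ with one constant $c$. It follows that $r_i^{\lambda'}=R_{i,\lambda}/R_{i,\lambda'}=c\ell_i/\ell_0$. By \eqref{eq:linear}, $\lambda'=1$, contrary to Lemma~\ref{lem:nolog}.

Suppose next that $\lambda'<0<\lambda$. The product $R_{i,\lambda}^{-\lambda'}R_{i,\lambda'}^{\lambda}$ has positive rational exponents and does not depend on $i$. The quartics $R_{i,\lambda}R_{i,\lambda'}$ therefore have the same set $H$ of irreducible factors, and $|H|\le4$. Since
\begin{equation}\label{eq:ratio}
r_i^{\lambda-\lambda'}=R_{i,\lambda}/R_{i,\lambda'},
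\end{equation}
all zeros and poles of $r_i$ belong to $H$. By Lemma~\ref{lem:pexider} applied to logarithms, no nontrivial monomial in $r_1,\ldots,r_d$ is constant. The $d$ vectors $(\nu_h(r_i))_{h\in H}$ are thus linearly independent. They all satisfy $\sum_h(\deg h)\nu_h(r_i)=0$, because $r_i$ is homogeneous of degree zero. Hence $|H|\ge d+1$, which forces $d=3$ and $|H|=4$.

Each quartic is then a product of four distinct linear forms. By \eqref{eq:ratio}, each $r_i$ has poles along two of them and zeros along the other two. This gives six pairs $(i,h)$ in which $h$ is a pole of $r_i$. On the other hand, $r_1+r_2+r_3=1$, so no $h\in H$ is a zero of all three functions or a pole of exactly one. This gives at least eight such pairs, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Existence was proved in Section~\ref{sec:pools}. For necessity, Lemmas~\ref{lem:nolog} and~\ref{lem:single} show that $f$ is a multiple of $f_\lambda$ on $I_U$, with $\lambda\in\mathbb Q\setminus\{0,1\}$. By \eqref{eq:power}, $1\in\V$. Hence $R_0=G^2$ and $R_i=G^2r_i^\lambda$ are real quadratic forms, and
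\begin{equation}\label{eq:pencil}
Q_q=C\Bigl(\sum_{i=1}^dq_i^{1-\lambda}R_i-R_0\Bigr)
\end{equation}
with a constant $C\ne0$. The orders $\nu_h(R_i/R_0)=\lambda\,\nu_h(r_i)$ lie in $\{0,\pm1,\pm2\}$ and are not all zero. Thus $m=2/\lambda$ is an integer.

\emph{Odd $m$.} Since $m\,\nu_h(R_i/R_0)=2\nu_h(r_i)$, all orders of the nonconstant function $R_i/R_0$ are even. Hence $R_0,\ldots,R_d$ are squares of linear forms. Their positive square roots $G$ and $Gr_i^{\lambda/2}$ are then linear on the connected set $K$. By \eqref{eq:linear}, $\lambda=2$. Moreover, $G$ and $Gr_i$ add under the rule, so the rule is the linear pool. This is case~(1).

\emph{Even $m$.} Now $\lambda=1/n$ with an integer $n\ne0,1$. Let $k=|n-1|$, and consider
\[
\Theta(y)=\det\Bigl(\sum_{i=1}^dy_iR_i-R_0\Bigr),
\]
a polynomial of degree at most $d$. By \eqref{eq:pencil}, it vanishes at $y(q)=(q_i^{1-\lambda})_i$ for every $q\in U$. It does not vanish at the midpoint of $y(q)$ and $y(q')$ when $q\ne q'$, because $Q_q+Q_{q'}$ is positive definite. In particular, $\Theta\not\equiv0$.

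With $x_i=q_i^{1/n}$, we have $y_i(q)=x_i^{n-1}$, and $x$ lies on
\[
\Sigma=\Bigl\{x\in(\C\setminus\{0\})^d\Bigm|\sum_ix_i^n=1\Bigr\}.
\]
After inversion of the coordinates if $n<0$, this is a Zariski open part of a Fermat hypersurface. It is therefore smooth and irreducible, and any nonempty open set of its real points is Zariski dense. Hence $\Theta(x_1^{n-1},\ldots,x_d^{n-1})=0$ on all of $\Sigma$.

For each tuple $\zeta=(\zeta_2,\ldots,\zeta_d)$ of $k$th roots of unity, let $A_\zeta=1-\sum_{j\ge2}\zeta_jx_j^n$. As polynomials in $x_2^n,\ldots,x_d^n$, the powers $A_\zeta^k$ have distinct linear terms. We can thus fix nonzero $x_2,\ldots,x_d$ so that the numbers $A_\zeta^k$ are nonzero and distinct, and so that
\[
\theta(t)=\Theta(t,x_2^{n-1},\ldots,x_d^{n-1})
\]
is not the zero polynomial. Choose $z_\zeta$ with $z_\zeta^n=A_\zeta$. Since $\zeta_j^{n-1}=1$, the point $(z_\zeta,\zeta_2x_2,\ldots,\zeta_dx_d)$ lies on $\Sigma$, and $z_\zeta^{n-1}$ is a root of $\theta$. These roots are distinct, because their $n$th powers $A_\zeta^{n-1}$ are distinct. Therefore
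\[
k^{d-1}\le\deg\theta\le d .
\]
For $d\ge3$, this forces $k=1$. Hence $n=2$, and $f$ is a multiple of $(\sqrt u-1)^2$ on $I_U$.

In this case $\sum_{i=1}^dR_i^2=R_0^2$ holds on $K$, and hence on $\R^d$. If masses were additive, $G$ would extend to a linear form. All $R_i$, and so all $Q_q$, would then vanish on $\ker G$. This is impossible, since $Q_q$ vanishes only on $\R\psi(q)$ and $G(\psi(q))=1$. This is case~(2).
\end{proof}

\section{Other State Spaces}\label{sec:other}
Theorem~\ref{thm:main} assumes that the number of states is finite and at least three. We show that each assumption affects the answer.

\begin{theorem}\label{thm:two}
An order-invariant $f$-balanced rule exists on $\PP_2$ if and only if $f$ is a positive multiple of $(u-1)^2$, $(\sqrt u-1)^2$, or $(u-1)^2/u$.
\end{theorem}

\begin{proof}
The first two generators were treated in Section~\ref{sec:pools}. For the third, $D_f(r\|q)=(r_1q_2-r_2q_1)^2/(r_1r_2)$. Lemma~\ref{lem:criterion} applies with $\psi(r)=r/\sqrt{r_1r_2}$ and $Q_q(X)=(X_1q_2-X_2q_1)^2$, and $\Psi$ is a homeomorphism onto $(0,\infty)^2$.

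Conversely, suppose that a rule exists, and identify densities with their first coordinates. By Theorem~\ref{thm:cone}, $Q_q$ is the square of a linear form $\ell_q$. The function $r\mapsto\ell_q(\psi(r))$ vanishes only at $q$, and it changes sign there because $K$ is open. Hence the kernel
\[
\rho(r,q)=\sgn(r-q)\sqrt{D_f(r\|q)}
\]
has rank at most two. We use only this property. It is preserved when the arguments are exchanged, that is, when $f$ is replaced by $f^*(u)=uf(1/u)$.

Let $g(u)=\sgn(u-1)\sqrt{f(u)}$. As $\delta\downarrow0$, we have $\delta^{-1/2}\rho(\delta x,\delta y)\to\sqrt y\,g(x/y)$, so the kernel $g(x/y)$ also has rank at most two. By Lemma~\ref{lem:levi}, $g(e^s)$ solves a real second-order linear equation with constant coefficients. It vanishes only at $s=0$. Up to scale, $g(u)$ is therefore $u^\alpha\log u$ or $u^\alpha-u^\beta$, with real exponents and $\alpha>\beta$. Convexity gives $f(0+)>0$ and $\liminf_{u\to\infty}f(u)/u>0$. These conditions exclude the first form and leave
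\[
f(u)=(u^\alpha-u^\beta)^2,\qquad\alpha\ge\tfrac12,\quad\beta\le0.
\]

Suppose that $\alpha>1/2$. Then $q^{\alpha-1/2}\rho(r,q)\to r^\alpha$ as $q\downarrow0$, and the corresponding limit as $q\uparrow1$ is $-(1-r)^\alpha$. These two functions form a basis of the span of the $\rho(\cdot,q)$. Writing $u=2r$ and $v=2(1-r)$, we conclude that $\rho(r,1/2)$ is a multiple of $u^\alpha-v^\alpha$. It is bounded, so $\beta=0$, and
\[
4\rho(r,1/2)^2=(u^\alpha-v^\alpha)^2+(u^\alpha+v^\alpha-2)^2 .
\]
The last square is thus a constant multiple of the first. It vanishes to higher order at $r=1/2$, so it vanishes identically, and $\alpha=1$.

If $\beta<0$, the same argument applies to $f^*(u)=(u^{1/2-\beta}-u^{1/2-\alpha})^2$ and gives $f(u)=(u-1)^2/u$. The remaining case is $\alpha=1/2$ and $\beta=0$.
\end{proof}

For the next proposition, $(\Omega,\mathcal F,p\,d\mu)$ is an atomless standard probability space with $p>0$. The generator is $f(u)=u-1-\log u$, so that $D_f(r\|q)=\int q\log(q/r)\,d\mu$.

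We use two results on a continuous BMO martingale $M$ \cite[Theorems~2.3 and~3.6]{kazamaki}. Its stochastic exponential is a uniformly integrable martingale. Under the probability measure that this exponential defines, $N-\langle N,M\rangle$ is a BMO martingale for every continuous BMO martingale $N$ of the original measure.

\begin{proposition}\label{prop:wiener}
There is an order-invariant $f$-balanced rule with additive masses on a class of densities that contains every $r$ for which $\log(r/p)$ is bounded. Continuity holds in the BMO topology specified in the proof.
\end{proposition}

\begin{proof}
All atomless standard probability spaces are isomorphic modulo null sets, and isomorphisms preserve $f$-divergences. We may therefore assume that $p=1$ and that $\mu$ is the law of a Brownian motion $W$ on $[0,1]$. Let $\mathcal B$ be the normed space of progressive processes $\xi$ for which $\int\xi\,dW$ is a BMO martingale, and set
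\[
r_\xi=\exp\Bigl(\int_0^1\xi\,dW-\frac12\int_0^1\xi^2\,dt\Bigr).
\]
Each $r_\xi$ is a density, and it determines $\xi$ through the martingale $\mathbb E[r_\xi\mid\mathcal F_t]$. We give this class the topology of $\mathcal B$. If $\log r$ is bounded, then $Z_t=\mathbb E[r\mid\mathcal F_t]=1+\int_0^tH\,dW$ is bounded above and away from zero. Thus $\xi=H/Z$ belongs to $\mathcal B$, and $r=r_\xi$.

For $\xi,\eta\in\mathcal B$,
\[
\log\frac{r_\eta}{r_\xi}=\int_0^1(\eta-\xi)(dW-\eta\,dt)+\frac12\int_0^1(\xi-\eta)^2\,dt .
\]
The first term has mean zero under $r_\eta\,d\mu$, and the second has finite mean, by the results quoted above. Hence $D_f(r_\xi\|r_\eta)=\frac12\mathbb E[r_\eta\int_0^1(\xi-\eta)^2dt]$, which is the entropy formula of \cite{follmer}. Define
\[
(a,r_\xi)\op(b,r_{\xi'})=(a+b,r_\eta),\qquad\eta=\frac{a\xi+b\xi'}{a+b}.
\]
This rule is continuous and order-invariant. It is balanced because $a(\xi-\eta)=-b(\xi'-\eta)$.
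\end{proof}

\begin{remark}
On any measure space, fix a partition into three sets of positive $p$-probability. The positive densities $r$ with $r/p$ constant on each cell form a copy of $\PP_3$. Theorem~\ref{thm:main} applies to every rule that restricts to a fusion rule on this copy, as the linear pool and \eqref{eq:hellinger} do. The rule of Proposition~\ref{prop:wiener} cannot restrict in this way.
\end{remark}

\section{Corrected Balancing}\label{sec:corrected}
For the excluded generators, some tree dependence is unavoidable. We show that the second-order term found in \cite{thapa} can nevertheless be removed without giving up \eqref{eq:balance}.

Let $f$ be $C^4$ near $1$, and set
\[
\beta=1+\frac{f'''(1)}{3f''(1)}\quad\text{and}\quad L(u)=\frac{u^\beta-1}{\beta},
\]
with $L=\log$ when $\beta=0$. The Kullback--Leibler generator has $\beta=2/3$. For a probability vector $\theta$, the power pool $M_\theta(p_1,\ldots,p_n)$ is the density proportional to $(\sum_i\theta_ip_i^\beta)^{1/\beta}$, or to $\prod_ip_i^{\theta_i}$ when $\beta=0$.

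The \emph{power-path protocol} adds masses and solves \eqref{eq:balance} along $q_t=M_{(1-t,t)}(r,s)$, $0\le t\le1$. If $\log(r/s)$ is bounded, a root exists by the intermediate value theorem, and any root may be used. Let $F_T$ be the output density on a tree $T$. For the next proposition, $p$ is a strictly positive density on any measure space, the masses $G_1,\ldots,G_n$ are arbitrary, and $\theta_i=G_i/\sum_jG_j$.

\begin{proposition}\label{prop:third}
There are $C,\eps_0>0$, depending only on $f$ and $n$, such that $\max_i\|p_i/p-1\|_\infty\le\eps\le\eps_0$ implies
\[
\Bigl\|\frac{F_T-M_\theta(p_1,\ldots,p_n)}p\Bigr\|_\infty\le C\eps^3
\]
for every tree $T$. In particular, any two tree outputs differ by at most $2C\eps^3$ in $L^1(\mu)$.
\end{proposition}

\begin{proof}
Every generated density is a power pool of the inputs, so its ratio to $p$ is $1+O(\eps)$. Consider a merge of $(a,r)$ and $(b,s)$ with $r\ne s$ and output $q=q_t$. Then $0<t<1$. Let $u=r/q$ and $v=s/q$.

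The choice of $\beta$ gives $f(u)=\frac12f''(1)L(u)^2\{1+O(\eps^2)\}$ pointwise. Since $\mathbb E_q(u-1)=0$, we also have $|\mathbb E_qL(u)|=O(\mathbb E_qL(u)^2)=O(\eps^2)$. Therefore
\[
D_f(r\|q)=\tfrac12f''(1)\Var_qL(u)\,\{1+O(\eps^2)\},
\]
and the same holds with $s,v$ in place of $r,u$. The function $(1-t)L(u)+tL(v)$ is constant, so
\[
(1-t)^2\Var_qL(u)=t^2\Var_qL(v).
\]
Balance now gives $t/(1-t)=(b/a)\{1+O(\eps^2)\}$. When $r=s$, we may take $t=b/(a+b)$ without changing the output.

For $\beta\ne0$, we have $(1-t)r^\beta+ts^\beta=Nq^\beta$ with
\[
N=1+\beta\{(1-t)\mathbb E_qL(u)+t\,\mathbb E_qL(v)\}=1+O(\eps^2).
\]
For $\beta=0$, normalizing constants do not affect the pooling weights. Induction over the tree gives $F_T=M_{\theta'}(p_1,\ldots,p_n)$ with $\theta_i'=\theta_i\{1+O(\eps^2)\}$.

Finally, $M_\theta$ is the normalization of $p\,L^{-1}(\sum_i\theta_iL(p_i/p))$. Since $L(p_i/p)=O(\eps)$, replacing $\theta$ by $\theta'$ changes the argument of $L^{-1}$ by $O(\eps^3)$ uniformly. The same bound follows for the normalized density divided by $p$.
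\end{proof}

\section{Conclusion}\label{sec:conclusion}
On a finite space with at least three states, exact balance and order invariance are compatible for the Pearson and Hellinger divergences and for no others. For the Hellinger distance, the tree dependence of the segment protocol is caused entirely by its path and mass update, and the rule \eqref{eq:hellinger} removes it. For the Kullback--Leibler divergence, the dependence is caused by the balance equation itself. It can be reduced to third order, but no continuous commutative rule eliminates it.

Three questions remain open. We have not classified the admissible divergences on atomless spaces, where the list is strictly longer. We have not treated associative rules that fail to be commutative. We also do not know whether the third order in Proposition~\ref{prop:third} is the best possible for Kullback--Leibler balancing.

\appendix
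\section{Proofs for Section~\ref{sec:classification}}\label{app:aux}

\subsection{Proof of Lemma~\ref{lem:pexider}}
Fix $r\in U$ and distinct indices $i,j,l$, and let $e_1,\ldots,e_d$ be the coordinate vectors. Take the mixed second difference of the identity along $s(e_i-e_j)$ and $t(e_i-e_l)$. All terms except the $i$th cancel, so
\[
g_i(r_i+s+t)-g_i(r_i+s)-g_i(r_i+t)+g_i(r_i)=0
\]
for small $|s|$ and $|t|$. The continuous function $s\mapsto g_i(r_i+s)-g_i(r_i)$ is therefore additive, and hence linear, near $0$. Thus $g_i$ is locally affine on the interval $I_i$, and so it is affine.\qed

\subsection{Proof of Lemma~\ref{lem:levi}}
A finite-dimensional space of functions is closed under pointwise limits. For a smooth function $\eta$ with compact support in $J$, the restriction of $\phi*\eta$ to $J$ is a limit of Riemann sums, so it belongs to $W$. These restrictions form a subspace of $W$. Letting $\eta$ approach the point mass at $t$ shows that this subspace contains every translate $\phi(\cdot-t)$, $t\in J$, and hence equals $W$. Each $\phi*\eta$ is smooth, with derivative $\phi*\eta'$. Thus differentiation acts on $W$. Its characteristic polynomial gives a constant-coefficient equation of order $\dim W$ that every member of $W$ satisfies.\qed

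\subsection{Proof of Lemma~\ref{lem:rational}}
Work in the fraction field of the complex-valued analytic functions on $K$. The nonzero elements with rational logarithmic derivatives form a multiplicative group that contains the nonzero rational functions. Call two such elements equivalent if their ratio is rational.

Pairwise inequivalent elements are linearly independent over the rational functions. Otherwise, take a shortest relation and divide it by its first term. This gives $1+z_2+\cdots+z_m=0$, where each $z_j$ belongs to the group and is not rational. Any partial derivative $\partial$ gives the shorter relation
\[
\sum_{j=2}^m\frac{\partial z_j}{z_j}\,z_j=0,
\]
whose coefficients must vanish. Hence $z_2$ is constant, a contradiction.

Now group the terms of $-1+y_1+\cdots+y_d=0$ by equivalence class. By independence, the sum over each class is zero. A class that does not contain $-1$ would have a positive sum. Therefore every $y_i$ is equivalent to $-1$, and so it is rational.\qed

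\end{document}
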